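# On the limits of composition rules for self-concordant barriers

Claude

*Autonomous unpublished manuscript*

## Abstract

Roy and Xiao obtained $(n+1)$-self-concordant barriers for generalized power cones by subtracting the logarithm of a concave function from a barrier for the orthant. This step raises the parameter by one, provided that a third-derivative condition holds with constant $\beta=1$. We determine what arbitrary barriers can achieve when the condition fails. Consider hypographs of homogeneous, $\beta$-compatible concave functions on cones with a $\nu$-self-concordant barrier. For every $\beta\ge1$ and integer $\nu\ge2$, their worst-case optimal parameter is
$$\nu+1+\Theta\big((\beta-1)\sqrt\nu+(\beta-1)^2\nu\big).$$
The classical bound $1+\beta^2\nu$ therefore has the right order for large $\beta$, and can be improved near $\beta=1$. We also extend the barriers of Roy and Xiao to power means of positive linear forms with exponent in $[-1,1]$. For every exponent below $-1$, we give examples on large semidefinite cones where no barrier has parameter $\nu+1$.

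## 1 Introduction

Interior-point methods solve a conic problem to accuracy $\epsilon$ in $O(\sqrt\nu\log(1/\epsilon))$ iterations, where $\nu$ is the parameter of a self-concordant barrier for the cone [9]. Barriers for nonsymmetric cones are usually assembled from simpler ones by composition rules, and these rules increase the parameter. This note asks how much of the increase is unavoidable.

Let $\mathcal K$ be a *normal* cone, that is, a closed, convex and pointed cone with nonempty interior. We call a $C^3$ function $F$ with positive definite Hessian on an open convex set *self-concordant* if
$$|D^3F(x)[h,h,h]|\le 2\|h\|_x^3,\qquad \|h\|_x:=D^2F(x)[h,h]^{1/2}.$$
It is a *$\nu$-barrier* for $\mathcal K$ if its domain is $\operatorname{int}\mathcal K$, it tends to infinity at the boundary, and $DF(x)[h]^2\le\nu\|h\|_x^2$. We write $\nu^*(\mathcal K)$ for the infimum of the possible parameters. Our lower bounds do not assume logarithmic homogeneity, and our constructions preserve it.

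We use three standard properties of a $\nu$-barrier [9, Sections 2.1 and 2.3]. For $x\in\operatorname{int}\mathcal K$,
$$\|h\|_x<1\quad\Longrightarrow\quad x\pm h\in\operatorname{int}\mathcal K, \tag{1}$$
$$-DF(x)[h]\ge\|h\|_x\qquad\text{for all }h\in\mathcal K, \tag{2}$$
$$DF(x)[\tilde x-x]\le\nu\qquad\text{for all }\tilde x\in\mathcal K. \tag{3}$$

## 2 Barriers for hypographs and power mean cones

Call $\xi:\operatorname{int}\mathcal K\to\mathbb R$ *admissible* if it is concave, $C^3$, and positively homogeneous of degree one. Its hypograph is the normal cone
$$\mathcal H(\xi)=\operatorname{cl}\{(x,t):x\in\operatorname{int}\mathcal K,\ t\le\xi(x)\}.$$
When $\xi>0$, we also consider
$$\mathcal P^m(\xi)=\operatorname{cl}\{(x,z)\in\operatorname{int}\mathcal K\times\mathbb R^m:\|z\|_2\le\xi(x)\},\qquad \mathcal P^+(\xi)=\mathcal P^1(\xi)\cap\{z\ge0\}.$$
For a weighted geometric mean on $\mathbb R^n_+$, these are the generalized and nonnegative power cones. Roy and Xiao [11] gave $(n+1)$-barriers for both, and thereby proved a conjecture of Chares [2].

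Their composition lemma [11, Lemma 1] is a form of the case $\beta=1$ of the compatibility calculus of Nesterov and Nemirovskii [9, Section 5.1]. An admissible $\xi$ is *$\beta$-compatible* if
$$|D^3\xi(x)[h,h,h]|\le-3\beta D^2\xi(x)[h,h]\qquad\text{whenever }x\in\operatorname{int}\mathcal K,\ x\pm h\in\mathcal K.$$
If this holds with $\beta\ge1$ and $G$ is a $\nu$-barrier for $\mathcal K$, then $-\log(\xi-t)+\beta^2G$ is a $(1+\beta^2\nu)$-barrier for $\mathcal H(\xi)$ [7, Chapter 9]. Fawzi and Saunderson [3] and He, Saunderson and Fawzi [4] obtained optimal barriers for many matrix functions by proving 1-compatibility.

Failure of 1-compatibility does not by itself rule out a good barrier of another form. For $\mathcal K=\mathbb R^n_+$, the canonical barrier [6] of $\mathcal H(\xi)$ has parameter at most $n+1$ for every admissible $\xi$. Lower bounds for arbitrary barriers have been derived from recession directions [8, 3], from cross-ratios [5], and, for $\ell_p$ balls, by averaging over signs [1]. Recently Zhang, Fu and Dai [13] found the optimal logarithmically homogeneous parameter of the three-dimensional power cone, and Pirau and Hildebrand [10] extended their lower bound to other cones. We know of no earlier lower bound in terms of $\beta$.

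Our first result shows that 1-compatibility is necessary if the cost of one unit is to survive linear substitutions. Recall that $-\log\det X$ is an $n$-barrier for the positive semidefinite cone $\mathbb S^n_+$.

**Theorem 1.** *Let $\xi$ be admissible on $\mathcal K$. For $a,b\in\mathcal K$ with $a+b\in\operatorname{int}\mathcal K$, define on $\operatorname{int}\mathbb S^{2k}_+$ the function*
$$\xi_k(X)=\sum_{j=1}^k\xi\big(X_{2j-1,2j-1}\,a+X_{2j,2j}\,b\big).$$
*If $\xi$ is 1-compatible, then $\nu^*(\mathcal H(\xi_k))=2k+1$ for all $a,b,k$. Otherwise there are $a,b$ and $c>0$, depending only on $\xi$, such that*
$$\nu^*(\mathcal H(\xi_k))\ge 2k+1+ck\qquad\text{for all }k\ge1.$$

The main result determines the worst-case loss up to an absolute constant, which we have not tried to optimize.

**Theorem 2.** *Let $\beta=1+\varepsilon$ with $\varepsilon\ge0$.*

*(i) If $G$ is a $\nu$-barrier for $\mathcal K$ and $\xi$ is admissible and $\beta$-compatible, then*
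$$-\big(1+\varepsilon\sqrt{3\nu}\big)\log(\xi(x)-t)+\big(1+3\varepsilon^2+\varepsilon\sqrt{3/\nu}\big)G(x)$$
*is a barrier for $\mathcal H(\xi)$ with parameter $\nu+(1+\varepsilon\sqrt{3\nu})^2$.*

*(ii) For every integer $\nu\ge2$, there are a cone $\mathcal K$ with a $\nu$-barrier and an admissible $\beta$-compatible $\xi$ on it such that*
$$\nu^*(\mathcal H(\xi))\ge\nu+(1+c\,\varepsilon\sqrt\nu)^2.$$
*Here $c>0$ is an absolute constant, and $\mathcal K$ is either $\mathbb S^\nu_+$ or a product of second-order cones.*

Part (i) improves on $1+\beta^2\nu$ when $0<\varepsilon<1-\sqrt{3/\nu}$. The two parts together show that the worst-case increase in the parameter is bounded exactly when $\beta-1=O(\nu^{-1/2})$.

Finally, we return to the cones of [11]. For weights $\alpha$ in the simplex, let $M_r(u)=(\sum_i\alpha_iu_i^r)^{1/r}$, with $M_0$ the weighted geometric mean. Both theorems of [11] extend down to the harmonic mean, and this range is sharp.

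**Theorem 3.** *(i) Let $G$ be a $\nu$-barrier for $\mathcal K$, let $a_1,\dots,a_q$ be nonzero vectors of the dual cone, and let $\xi(x)=M_r(\langle a_1,x\rangle,\dots,\langle a_q,x\rangle)$ with $-1\le r\le1$. Then*
$$-\log\big(\xi-\|z\|_2^2/\xi\big)+G\qquad\text{and}\qquad-\log\big(z-z^2/\xi\big)+G$$
*are $(\nu+1)$-barriers for $\mathcal P^m(\xi)$ and $\mathcal P^+(\xi)$, respectively. For $\mathcal K=\mathbb R^n_+$, we have $\nu^*(\mathcal P^+(\xi))=n+1$.*

*(ii) For every $r<-1$, there is $c_r>0$ such that the following holds for all sufficiently large $n$. If $\xi(X)=(\frac1n\sum_iX_{ii}^r)^{1/r}$ on $\operatorname{int}\mathbb S^n_+$, then every barrier for $\mathcal H(\xi)$, $\mathcal P^+(\xi)$ or $\mathcal P^m(\xi)$, $m\ge1$, has parameter at least $(1+c_r)n$.*

Part (i) is the easy half, and is close in spirit to [3, 4, 11]. For $r=0$ and $\mathcal K=\mathbb R^n_+$, it concerns the rotated positive power cone. Roy and Xiao compare a parameter growing with $q$ against the parameter $1+(7/3)^2n$ of Tunçel and Nemirovski [12]. The explicit barrier above attains the optimum $n+1$ for every $q$.

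## 3 Proofs of main results

Primes denote derivatives at a fixed point along a fixed direction. We begin with four lemmas. The first is a weighted version of [11, Lemma 1] and gives all the upper bounds.

**Lemma 1** (Weighted composition)**.** *Let $\beta=1+\varepsilon\ge1$, and let $\lambda,\mu\ge1$ satisfy $(\mu-1)(1-1/\lambda)=3\varepsilon^2$. Suppose that $f>0$, $f''\le0$, $G''\ge0$, $G'''\le2(G'')^{3/2}$, and*
$$f'''\ge3\beta(G'')^{1/2}f''. \tag{4}$$
*Then $F=-\lambda\log f+\mu G$ satisfies $F'''\le2(F'')^{3/2}$.*

*Proof.* Put $x=\sqrt\lambda\,|f'|/f$, $S=-\lambda f''/f$, $y=(\mu G'')^{1/2}$, $a=\lambda^{-1/2}$ and $b=\mu^{-1/2}$. Then $F''=x^2+y^2+S$ and
$$\begin{aligned}\tfrac12F'''&\le ax^3+\tfrac32axS+\tfrac32\beta byS+by^3\\&=x\cdot a(x^2+S/2)+y\cdot b(y^2+\beta S/2)+\sqrt S\cdot\sqrt S\,(ax+\beta by).\end{aligned}$$
By Cauchy–Schwarz, it suffices to prove the nonnegativity of
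$$(x^2+y^2+S)^2-a^2(x^2+S/2)^2-b^2(y^2+\beta S/2)^2-S(ax+\beta by)^2.$$
With $\theta=1-a^2$ and $m=\mu-1$, this expression equals
$$\theta(x^4+2x^2S)+2\big(xy-\tfrac12ab\beta S\big)^2+b^2\big(my^4+By^2S+\tfrac14TS^2\big),$$
where $B=2\mu-\beta-\beta^2$ and $T=3(\mu-\beta^2)+\theta(\mu+2\beta^2)$. If $\mu\ge\beta^2$, then $m,B,T\ge0$. Otherwise $0<m<2\varepsilon+\varepsilon^2$, and the relation $m\theta=3\varepsilon^2$ gives
$$mT-B^2=m(6\varepsilon+4\varepsilon^2-m)+6\varepsilon^3+5\varepsilon^4\ge0.$$
In both cases the last bracket is nonnegative. $\square$

For concave $f>0$, we have $((\log f)')^2\le-(\log f)''$. Hence, if $G$ is a $\nu$-barrier, the function in Lemma 1 also satisfies $(F')^2\le(\lambda+\mu\nu)F''$.

For the lower bounds, we eliminate $t$ by partial minimization, a standard device that is also used in [10, 13].

**Lemma 2** (Partial minimization)**.** *Let $\xi$ be admissible on $\mathcal K$. Let $\mathcal E$ be $\mathcal H(\xi)$ or, if $\xi>0$, one of $\mathcal P^1(\xi)$ and $\mathcal P^+(\xi)$. Let $F$ be a $\vartheta$-barrier for $\mathcal E$. For $x\in\operatorname{int}\mathcal K$ and $\tau>0$, the minimum*
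$$\Phi(x,\tau)=\min_t\{F(x,t)-\tau t\}$$
*is attained at a unique $t=t(x,\tau)$. The function $\Phi$ is $C^3$, with $D_x\Phi=D_xF$ and $\partial_\tau\Phi=-t$. Moreover, $\Phi(\cdot,\tau)$ is self-concordant, and*
$$D_x\Phi(x,\tau)[\tilde x-x]+\tau\big(\xi(\tilde x)-\xi(x)\big)\le\vartheta\qquad\text{for all }\tilde x\in\operatorname{int}\mathcal K. \tag{5}$$

*Proof.* The objective is strictly convex and tends to infinity at each finite end of its interval. It also does so as $t\to-\infty$, since (3) gives $F_t\le\vartheta/(\xi(x)-t)$. Thus $F_t=\tau$ has a unique solution, which is $C^2$ by the implicit function theorem. The formulas for the first derivatives follow, and they show that $\Phi$ is $C^3$.

Put $\hat h=(h,D_xt[h])$. Differentiating $F_t=\tau$ gives $D^2F[\hat h,(0,1)]=0$. Consequently $D_x^2\Phi[h,h]=D^2F[\hat h,\hat h]$ and $D_x^3\Phi[h,h,h]=D^3F[\hat h,\hat h,\hat h]$, which proves self-concordance. To obtain (5), apply (3) to the points $(x,t)$ and $(\tilde x,\xi(\tilde x))$, and use $t<\xi(x)$. $\square$

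The next lemma says that a barrier with nearly minimal parameter must have nearly the gradient prescribed by the composition rule. It applies the recession-direction argument of [8] to a whole family of rank-one directions. We write $\kappa\circ u$ for the entrywise product.

**Lemma 3** (Rigidity)**.** *In Lemma 2, suppose that $\mathcal K=\mathbb S^n_+$ and that $\xi=\xi(u)$ depends only on the diagonal $u$ of $X$. At $X=\operatorname{Diag}(u)$, put*
$$y_i=-u_i\partial_{u_i}\Phi-1,\qquad\omega=\tau(\xi(u)-t).$$
*Let $\omega_0=1$ if $\mathcal E=\mathcal H(\xi)$ and $\omega_0=0$ otherwise, and let $\Delta=\vartheta-n-\omega_0$. Then $\omega\ge\omega_0$, and*
$$\sum_i\kappa_iy_i\ge\tau\xi(\kappa\circ u)\qquad\text{for all }\kappa\in\mathbb R^n_{++}, \tag{6}$$
$$\sum_iy_i-\tau\xi(u)+(\omega-\omega_0)\le\Delta. \tag{7}$$
*In particular $\Delta\ge0$. Moreover, for $0<\gamma\le1/2$,*
$$\sum_i|y_i-\tau u_i\partial_i\xi(u)|\le\frac\Delta\gamma+\frac{\gamma\tau L(u)}2, \tag{8}$$
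*where $L(u)$ is the maximum of $-D^2\xi(\tilde u)[h,h]$ subject to $|\tilde u_i-u_i|\le u_i/2$ and $|h_i|\le u_i$ for all $i$.*

*Proof.* Clearly $\omega>0$. For the hypograph, (1) and (2) in the direction $(0,-1)$ give $\tau\ge1/(\xi-t)$, so $\omega\ge1$.

Let $w_i=\pm\sqrt{\kappa_iu_i}$. The vector $h=(ww^T,\xi(\kappa\circ u))$ belongs to $\mathcal E$. Since $X-ww^T/\sum_i\kappa_i$ is singular, (1) shows that $h$ has local norm at least $\sum_i\kappa_i$. By (2),
$$-D_X\Phi[ww^T]-\tau\xi(\kappa\circ u)\ge\sum_i\kappa_i.$$
The average of $ww^T$ over all signs is $\operatorname{Diag}(\kappa\circ u)$, which gives (6). Inequality (7) is (3) with the origin as the second point. Taking all $\kappa_i=1$ now gives $\Delta\ge0$.

Finally, let $s_i$ be the sign of $y_i-\tau u_i\partial_i\xi$, and take $\kappa_i=1-\gamma s_i$. Subtracting (6) from (7) gives
$$\gamma\sum_is_iy_i\le\Delta+\tau\big(\xi(u)-\xi(u-\gamma s\circ u)\big).$$
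Taylor's theorem yields (8). $\square$

**Lemma 4** (Separation)**.** *Let $\varphi$ be $C^3$ on an open interval $I$, and suppose that $\varphi''>0$ and $|\varphi'''|>2(\varphi'')^{3/2}$ at some point. There are a four-point set $S\subset I$ and $c>0$ with the following property. For every $N$ and every self-concordant $\Psi$ on $I^N$, at least one eighth of the points $s\in S^N$ satisfy*
$$\sum_{j=1}^N|\partial_j\Psi(s)-\varphi'(s_j)|\ge cN. \tag{9}$$

*Proof.* A function $\psi$ of one variable is self-concordant exactly when $(\psi'')^{-1/2}$ is 1-Lipschitz. Put $Q_\psi(x)=(\psi'(x+h)-\psi'(x))/h$. By the mean value theorem, a self-concordant $\psi$ satisfies
$$|Q_\psi(a)^{-1/2}-Q_\psi(b)^{-1/2}|\le b-a+h\qquad(a<b,\ h>0).$$
By hypothesis, we can choose $a<b$ and then a small $h<b-a$ so that $Q_\varphi(a)$ and $Q_\varphi(b)$ are positive and violate this inequality. Let $S=\{a,a+h,b,b+h\}$. By continuity, there is $c_0>0$ such that $\max_S|\psi'-\varphi'|\ge c_0$ for every self-concordant $\psi$.

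Apply this to the restrictions of $\Psi$ to coordinate lines. For uniformly random $s\in S^N$, the fraction of terms in (9) that are at least $c_0$ has mean at least $1/4$. This fraction is therefore at least $1/8$ with probability at least $1/8$. Take $c=c_0/8$. $\square$

*Proof of Theorem 1.* If $\xi$ is 1-compatible, then so is $\xi_k$. The composition rule gives parameter $2k+1$, and Lemma 3 shows that this is optimal.

Otherwise there are $x,h$ with $x\pm h\in\mathcal K$ and $\xi'''+3\xi''>0$. Put $a=(x+h)/2$, $b=(x-h)/2$ and $g(s)=\xi(sa+b)$. Homogeneity gives $D^2\xi[x,\cdot]=0$ and $D^3\xi[x,\cdot,\cdot]=-D^2\xi$. Hence $g''(1)=\xi''/4$ and $g'''(1)=(\xi'''-3\xi'')/8$, so that $g'''(1)+3g''(1)>0$. For $\varphi(s)=-\log s-\tau g(s)$, we have
$$-\varphi'''(1)-2\varphi''(1)^{3/2}=\tau\big(g'''(1)+3g''(1)\big)+O(\tau^2). \tag{10}$$
Fix a small $\tau>0$ for which this is positive.

Given a barrier for $\mathcal H(\xi_k)$, apply Lemma 4 on $I=(0,\infty)$ to
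$$\Psi(s)=\Phi(\operatorname{Diag}(s_1,1,\dots,s_k,1),\tau).$$
The term with index $2j-1$ in (8) equals $s_j|\partial_j\Psi-\varphi'(s_j)|$. Thus, at some $s\in S^k$, the left side of (8) is at least $c_1k$. At the same point $\tau L(u)\le C_1k$, because $\xi_k$ is a sum of $k$ copies of one function of two variables. Here $c_1,C_1>0$ depend only on $\xi$. Taking $\gamma=\min\{1/2,c_1/C_1\}$ gives $\Delta\ge\gamma c_1k/2$. $\square$

*Proof of Theorem 2.* For (i), property (1) and compatibility show that $f=\xi-t$ satisfies (4). The stated weights satisfy the hypothesis of Lemma 1, and $\lambda+\mu\nu=\nu+(1+\varepsilon\sqrt{3\nu})^2$. The Hessian is positive definite. The function tends to infinity at the boundary because $\xi$ is bounded above on bounded sets.

For (ii), the case $\varepsilon=0$ follows from Lemma 3 with $\xi=0$. Let $\varepsilon>0$ and $k=\lfloor\nu/2\rfloor\ge\nu/3$. We distinguish two cases. The letter $C$ denotes positive absolute constants.

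*Case 1: $\varepsilon\le2/3$.* Put $\eta=3\varepsilon/2\le1$ and $p=1+\eta$. Denote the first $2k$ diagonal entries of $X\in\mathbb S^\nu_+$ by $u_1,v_1,\dots,u_k,v_k$, and let
$$\xi=-\sum_{j=1}^kf(u_j,v_j),\qquad f(u,v)=v^{p+1}u^{-p}.$$
The function $f$ is convex. In a direction $(u\delta_u,v\delta_v)$, it satisfies
$$f'''=\big((p-1)\delta_v-(p+2)\delta_u\big)f''.$$
Thus $\xi$ is compatible with constant $(2p+1)/3=\beta$.

Let $F$ be a $\vartheta$-barrier for $\mathcal H(\xi)$. Increasing $\vartheta$ by an arbitrarily small amount, we may assume that $\Delta=\vartheta-\nu-1>0$. We will prove that
$$k\eta a\le C\Big(ka^2\frac{\Delta}{1+\Delta}+\Delta\Big)\qquad\text{for all }0<a\le\tfrac1{30}. \tag{11}$$
To see that this suffices, take $a=\min\{1/30,\ \eta(1+\Delta)/(2C\Delta)\}$. Then $k\eta a\le2C\Delta$, so either $\Delta\ge k\eta/(60C)$ or $\Delta^2\ge k\eta^2(1+\Delta)/(4C^2)$. Each alternative bounds $\Delta$ below by an absolute multiple of $\eta\sqrt k+\eta^2k$, as required. We prove (11) in four steps.

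*Step 1: pointwise estimates.* Write $y_j$ and $b_j$ for the quantities of Lemma 3 that belong to $u_j$ and $v_j$. Put
$$A_j=\tau f(u_j,v_j),\qquad d_j=y_j+b_j+A_j,\qquad P_j=pA_j,\qquad R_j=y_j-P_j.$$
In (6), give the multipliers outside the $j$th pair a common value and let it tend to zero. This yields
$$\kappa y_j+b_j+\kappa^{-p}A_j\ge0\qquad\text{for all }\kappa>0. \tag{12}$$
Taking $\kappa=1$ and $\kappa\to\infty$ gives $d_j\ge0$ and $y_j\ge0$. If $\nu$ is odd, we hold the last diagonal entry at $1$; its term in (7) is nonnegative by the same argument. Therefore
$$\sum_jd_j\le\Delta,\qquad0\le\omega-1\le\Delta. \tag{13}$$

Inequality (12) reads $(1-\kappa)y_j\le d_j+(\kappa^{-p}-1)A_j$. The second derivative of $\kappa^{-p}$ is at most $96$ for $\kappa\ge1/2$. Taking $\kappa=1\pm\gamma$, we obtain
$$|R_j|\le d_j/\gamma+48\gamma A_j\qquad(0<\gamma\le1/2). \tag{14}$$
Let $\hat y_j=\min\{y_j,1\}$ and $\hat R_j=\hat y_j-P_j$. Where $P_j\le1/2$, we claim that
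$$\hat R_j^2\le Cd_j,\qquad|\hat R_j-R_j|\le Cd_j. \tag{15}$$
Indeed, optimizing (14) gives $|R_j|\le C(d_j+\sqrt{d_j})$. The first bound follows because $|\hat R_j|\le\min\{|R_j|,1\}$. If $\hat R_j\ne R_j$, then $R_j>1/2$, so $d_j$ exceeds a positive absolute constant. In that case $0\le R_j-\hat R_j\le R_j\le Cd_j$.

*Step 2: a differential inequality.* Fix $a\in(0,1/30]$ and introduce coordinates $(s,w,\sigma)\in\mathbb R^k\times\mathbb R^k\times\mathbb R$ by
$$u_j=e^{(p+1)s_j-w_j/p},\qquad v_j=e^{ps_j},\qquad\tau=ae^\sigma.$$
Then $u_j\partial_{u_j}=-p\,\partial_{w_j}$ and $\tau\partial_\tau=\partial_\sigma$. The function $P_j=pa\,e^{w_j+\sigma}$ does not depend on $s$. For $(w,\sigma)\in[0,1]^{k+1}$, it satisfies $a\le P_j\le15a\le1/2$.

Since $\xi$ increases with $u=u_j$, the corresponding coordinate vector belongs to $\mathcal H(\xi)$. By (2) and implicit differentiation of $F_t=\tau$,
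$$\Phi_u^2=F_u^2\ge F_{uu}=\Phi_{uu}+\Phi_{u\tau}^2/t_\tau,\qquad t_\tau=1/F_{tt}>0.$$
Put $\Lambda=\tau^2t_\tau=\omega-\partial_\sigma\omega$. Multiplying by $u^2$ and using $u\Phi_u=-1-y_j$, we get
$$y_j+y_j^2-p\,\partial_{w_j}y_j\ge(\partial_\sigma y_j)^2/\Lambda.$$
With the other variables fixed, the same inequality holds for $\hat y_j$ at almost every $(w_j,\sigma)$. This is because $\hat y_j$ is locally Lipschitz, and its derivatives vanish on $\{y_j\ge1\}$ wherever they exist.

Let $\theta=1/(1+\Delta)$. Use the bound $Z^2/\Lambda\ge2\theta P_jZ-\theta^2P_j^2\Lambda$ with $Z=\partial_\sigma\hat y_j$, and substitute $\hat y_j=P_j+\hat R_j$. Almost everywhere, this gives
$$\eta P_j\le P_j^2(1-2\theta+\theta^2\Lambda)+\Big[(1+2P_j)\hat R_j+\hat R_j^2-p\,\partial_{w_j}\hat R_j-2\theta P_j\,\partial_\sigma\hat R_j\Big]. \tag{16}$$

*Step 3: averaging over $s$.* Estimate (14) allows $R_j$ to have order $\sqrt{d_jA_j}$. We show that its average is controlled linearly. Let $\Psi=\Phi+\sum_j\log(u_jv_j)$. Then
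$$\partial_{s_j}\Psi=-(R_j+pd_j),\qquad\partial_{w_j}\Psi=y_j/p,\qquad\partial_\sigma\Psi=\omega+\sum_jA_j.$$
By (13) and (14), the last two derivatives are bounded uniformly in $s$ when $(w,\sigma)$ ranges over a bounded set. Choose $\sigma_0$ with $ae^{\sigma_0}=\Delta/k$. Then $\Psi(s,w,\sigma)-\Psi(s,0,\sigma_0)$ is bounded on $\mathbb R^k\times[0,1]^{k+1}$.

Let $\langle\cdot\rangle$ denote the average over $s\in[0,T]^k$. The $s_j$-derivative of a bounded function has average $O(1/T)$. Hence, uniformly for $(w,\sigma)\in[0,1]^{k+1}$,
$$\langle R_j+pd_j\rangle=m_j+o(1)\qquad(T\to\infty),$$
where $m_j$ is the same average at $(w,\sigma)=(0,\sigma_0)$. At that point $A_j=\Delta/k$, so (13) and (14) give $\sum_j|m_j|\le C\Delta$ for every $T$. By (15),
$$|\langle\hat R_j\rangle|\le|m_j|+C\langle d_j\rangle+o(1). \tag{17}$$

*Step 4: averaging over $(w,\sigma)$.* Let $\pi$ be the probability measure on $[0,1]$ that mixes Lebesgue measure and the point masses at $0$ and $1$ with equal weights. Let $\bar d_j$ be the integral of $\langle d_j\rangle$ against $\pi^{\otimes(k+1)}$. This measure is the same for every $j$, so (13) gives $\sum_j\bar d_j\le\Delta$.

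Integrate (16) over $(w_j,\sigma)\in[0,1]^2$ against Lebesgue measure and over each other $w_i$ against $\pi$, and average over $s$. The left side contributes at least $\eta a$.

In the square bracket, integrate the two derivative terms by parts. Since $P_j$ does not depend on $s$, each term linear in $\hat R_j$ becomes an integral of $\langle\hat R_j\rangle$ against a signed measure dominated by $C\pi^{\otimes(k+1)}$. The atoms of $\pi$ account for the boundary terms. By (15) and (17), the bracket contributes at most $C(|m_j|+\bar d_j)+o(1)$.

For the remaining term, (13) and integration by parts give
$$\int_0^1P_j^2\Lambda\,d\sigma=\int_0^1P_j^2\big(1+3(\omega-1)\big)d\sigma-\big[P_j^2(\omega-1)\big]_0^1\le(1+4\Delta)\int_0^1P_j^2\,d\sigma.$$
This term therefore contributes at most
$$(15a)^2\big((1-\theta)^2+4\theta^2\Delta\big)\le Ca^2\frac\Delta{1+\Delta}.$$
Summing over $j$ and letting $T\to\infty$ proves (11).

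*Case 2: $\varepsilon>2/3$.* The example of Case 1 with $p=2$ is $\beta$-compatible and forces $\Delta\ge\nu/C$. This proves the claim when $\varepsilon$ is at most any given absolute constant. It therefore suffices to give an example with $\vartheta\ge\varepsilon^2\nu/C$ for $\varepsilon\ge1$.

Let $q=\lfloor\varepsilon^2\rfloor$, and let $\mathcal K$ be the product of $k$ second-order cones $x_{j0}\ge\|(x_{j1},\dots,x_{jq})\|_2$. It has a $2k$-barrier. Put
$$\xi=-\sum_{j=1}^k\sum_{i=1}^qx_{j0}\exp(3\varepsilon x_{ji}/x_{j0}).$$
Consider one convex term $f=x_0e^{3\varepsilon\rho}$, where $\rho=x_i/x_0$. Along a direction $h$, it satisfies $f'''=(3\varepsilon\rho'-3h_0/x_0)f''$, and
$$x_0\rho'=\tfrac{1-\rho}2(h_0+h_i)-\tfrac{1+\rho}2(h_0-h_i).$$
If $x\pm h\in\mathcal K$, then $|h_0|\le x_0$ and $|h_0\pm h_i|\le x_0(1\pm\rho)$. Hence $|\rho'|\le1$, and $\xi$ is $\beta$-compatible.

Given a $\vartheta$-barrier for $\mathcal H(\xi)$, take $\tau=1/9$ and $N=kq$. Let $\Psi(s)$ be the restriction of $\Phi(\cdot,\tau)$ to the points with $x_{j0}=1$ and $x_{ji}=s_{ji}/(3\varepsilon)$. These points are interior for $s\in[-2,2]^N$. On them, $-\tau\xi=\sum\varphi(s_{ji})$ with $\varphi(s)=e^s/9$, and $\varphi$ is not self-concordant at $0$.

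By Lemma 4, some $s\in(-1,1)^N$ satisfies (9) with an absolute constant $c_1\le1$. Obtain $\tilde s$ by moving each coordinate of $s$ by $c_1$ times the sign of $\partial_{ji}\Psi-\varphi'(s_{ji})$. Since $\varphi''\le1$ on $[-2,2]$, inequality (5) gives
$$\vartheta\ge c_1^2N-\tfrac12c_1^2N\ge c_1^2\varepsilon^2\nu/12.\qquad\square$$

*Proof of Theorem 3.* For (i), we follow the reduction to a $2\times2$ matrix in [11], with a different estimate of its determinant. Fix a point $(x,z)$ and a direction $(h,\dot z)$. Put $u_i=\langle a_i,x\rangle$, $\delta_i=\langle a_i,h\rangle/u_i$ and $g=(G'')^{1/2}$. By (1), we have $|\delta_i|\le g$.

Let $e_1,V,W$ be the mean, variance and third central moment of the $\delta_i$ under probabilities proportional to $\alpha_iu_i^r$. Differentiation gives $\xi'=e_1\xi$, $\xi''=-e_2\xi$ and $\xi'''=e_3\xi$, where
$$e_2=(1-r)V,\qquad e_3=(1-r)\big(3e_1V+(2-r)W\big).$$
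The nonnegative numbers $\delta_i+g$ have mean $\sigma=e_1+g$. By Cauchy–Schwarz, the product of their first and third moments is at least the square of their second moment. This says that $\sigma W\ge V^2-\sigma^2V$. Hence the matrix
$$M=\begin{bmatrix}6\sigma&3e_2\\3e_2&e_3+3ge_2\end{bmatrix}$$
satisfies
$$\det M\ge3(1-r^2)(2\sigma^2V+V^2)\ge0.$$
If $\sigma>0$, it follows that $M$ is positive semidefinite. If $\sigma=0$, then $V=W=0$ and $M=0$.

Put $Q=\|z\|_2^2/\xi$ and $w=e_1z-\dot z$. Then $\xi Q''=2\|w\|_2^2+e_2\|z\|_2^2\ge0$, and
$$\begin{aligned}\xi\,(3gQ''-Q''')&=6\sigma\|w\|_2^2+6e_2\,w\cdot z+(e_3+3ge_2)\|z\|_2^2\ge0,\\\xi'''-3g\xi''&=(e_3+3ge_2)\,\xi\ge0.\end{aligned}$$
Thus $f=\xi-Q$ and, for scalar $z$, $f=z-Q$ are concave and satisfy (4) with $\beta=1$. Lemma 1 with $\lambda=\mu=1$ gives self-concordance and the parameter $\nu+1$. Both Hessians are positive definite, and both functions tend to infinity at the boundary because $f\le\xi$.

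Now let $\mathcal K=\mathbb R^n_+$, and let $F$ be any $\vartheta$-barrier for $\mathcal P^+(\xi)$. By (1) and (2), we have $-x_i\partial_{x_i}F\ge1$. By (1), we also have $F_{zz}\ge z^{-2}$, so $\liminf_{z\downarrow0}(-zF_z)\ge1$ for fixed $x$. Inequality (3), with the origin as the second point, gives $\vartheta\ge n+1$.

For (ii), a barrier for $\mathcal P^m(\xi)$ restricts to one for $\mathcal P^1(\xi)$, so Lemma 3 covers all the cones. The function $g(s)=s^r/r$ has $g'''(1)+3g''(1)=r^2-1>0$. By (10), we can fix $\theta>0$ so that Lemma 4 applies to $\varphi(s)=-\log s-\theta s^r/r$ on $(0,\infty)$. Let $S$ be the resulting set and $\bar s$ its unweighted power mean of exponent $r$. With $\tau=n\theta\bar s^{\,r-1}$, we have
$$\tau\,\partial_i\xi(u)=\theta\,\big(\xi(u)/\bar s\big)^{1-r}u_i^{r-1}.$$

For uniformly random $u\in S^n$, the ratio $\xi(u)/\bar s$ tends to $1$ in probability. Apply Lemma 4 to $\Psi(u)=\Phi(\operatorname{Diag}(u),\tau)$. For all large $n$, some $u\in S^n$ satisfies (9) and has this ratio so close to $1$ that the left side of (8) is at least $c_1n$. The formula $\xi''=-(1-r)V\xi$ gives $\tau L(u)\le C_1n$. The constants $c_1,C_1>0$ and the threshold for $n$ depend only on $r$. With $\gamma=\min\{1/2,c_1/C_1\}$, inequality (8) yields $\vartheta-n\ge\Delta\ge\gamma c_1n/2$. $\square$
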